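\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sat}{sat}
\newcommand{\dw}{\dot{\hat w}}
\newcommand{\tw}{\tilde w}
\newcommand{\eps}{\varepsilon}

\title{Global Regulation of a Knuckle Boom Crane with Uncertain Masses, Bounded Inputs and a Cable That Can Go Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knuckle boom cranes are rotary cranes whose articulated arm carries a suspended load. Ambrosino and Garone proved that PD control with gravity compensation stabilises them asymptotically when the masses are known, the cable is rigid and the trajectory satisfies a priori bounds. This paper gives a global and quantitative result without these three hypotheses. In the model, a point payload hangs from a massless inextensible cable that may go slack and snap taut, the joints may hit frictionless stops, and impacts are only required not to create energy. The proposed law measures the actuated positions and velocities alone. It needs known intervals for the static loads, and its inputs can be confined to any neighbourhood of the corresponding holding efforts. If the proportional gains exceed explicit thresholds and the adaptation gain is below a threshold independent of the initial state, every motion converges to the target, which may be any rest configuration off the stops. Convergence is exponential unless boom and jib are both horizontal at the target. In that case no controller gives exponential stability, and the error is $O(t^{-1/2})$, an order attained with known loads and a massless winch.
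\end{abstract}

\section{Introduction}

A crane has to bring its load to a prescribed point and leave it at rest there. Since the swing of the load has no actuator of its own, it must be removed through the joints that also do the positioning. This paper deals with the knuckle boom crane, in which a slewing tower carries a boom, the boom carries a jib, and a winch sets the length of the cable.

\medskip

Stability proofs for cranes usually replace the cable by a rigid rod and suppose that the load stays below its suspension point. The latter hypothesis is still made in current work \citep{tower}. It concerns the closed-loop trajectory, so it cannot in general be checked in advance. Moreover, after a large disturbance a real cable goes slack and then tightens with an impact. Uncertain masses add a further difficulty. Removing the resulting offset calls for integral or adaptive action, which can feed energy into a swing that has no damping of its own.

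\medskip

Several of these issues have been treated for other machines. In \citet{kiss} a PD law based on motor positions and velocities is shown to be globally asymptotically stabilising for a class of cranes; it has no integral action. Adaptive control with hoisting is studied in \citet{sun15}, and saturated output feedback in \citet{sun17}, both for taut cables. For fully actuated manipulators, global regulation with adaptive gravity compensation goes back to \citet{tomei}, and bounded versions are given in \citet{lopez}. In \citet{pustina} collocated PID-like regulators are analysed for underactuated soft robots, whose unactuated coordinates have natural damping.

\medskip

For knuckle cranes, \citet{tysse} damp the swing with a cascade controller fed by cameras, and \citet{martin} develop self-tuning anti-sway control for a shipboard crane. The closest work is \citet{AG}. Its authors derive a model with six degrees of freedom and a rigid cable. Their Theorem 4.1 states that a PD law with exact gravity compensation is asymptotically stabilising, assuming that the swing, boom and jib angles remain in $(-\pi/2,\pi/2)$ and that the cable length remains positive. No rate is given. We know of no earlier global exponential estimate for a crane with uncertain load and bounded inputs, with or without slack phases.

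\medskip

This paper makes three contributions.
\begin{enumerate}
\item The model of \citet{AG} is extended to include a cable that can only pull, a winch inertia and mechanical stops. Any impact law that does not create energy is allowed, and the swing is unrestricted.
\item A saturated adaptive law is proved to be globally asymptotically stabilising (Theorem \ref{th:main}). It requires known intervals for the static loads, explicit lower bounds on the proportional gains and a sufficiently small adaptation gain. Unless boom and jib are both horizontal at the target, convergence is exponential, with an exponent independent of the initial state. For known loads the theorem covers the original PD law with arbitrary positive gains.
\item The horizontal target is shown to be a true exception (Theorem \ref{th:hor}). No controller stabilises it exponentially, and the algebraic rate of Theorem \ref{th:main} is attained by the original PD law on the original model.
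\end{enumerate}

Some of the tools are classical. The Lyapunov function extends that of \citet{AG}. The adaptation is a low-gain integrator \citep{davison,simpson} in limited automatic-reset form \citep{astrom}. Impacts are described by measures as in \citet{moreau}; see \citet{leine} for Lyapunov theory in that setting. Deducing decay from an observability inequality is standard for damped second-order systems \citep{haraux}. The new ingredient is such an inequality for the nonlinear, nonsmooth crane at every energy level (Lemma \ref{lem:obs}). It replaces LaSalle's principle, and rests on the fact that when the actuators barely move, the payload is close to a \emph{linear} oscillator, however large the swing.

\medskip

Section 2 presents the model and Section 3 the objective. Section 4 contains the control law and its analysis. Section 5 works out the design conditions for a specific crane, and the Appendix proves that solutions exist.

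\section{Dynamic Model}

Let $q=(\alpha,\beta,\gamma)$ collect the slew angle and the elevations of the boom and the jib. Let $d$ be the length of cable paid out, and let $a=(\alpha,\beta,\gamma,d)$ be the vector of actuated coordinates. The boom and the jib have lengths $l_B,l_J$ and masses $m_B,m_J$. The winch has equivalent mass $m_w\ge0$. The payload is a point of mass $m$ at $x\in\mathbb R^3$. The cable is massless and inextensible, and its supply is unlimited. Friction and collisions of the payload with the ground or the structure are not modelled.

With $n_r=(\cos\alpha,\sin\alpha,0)$, $n_t=(-\sin\alpha,\cos\alpha,0)$ and $n_v=(0,0,1)$, the tip of the jib is at
\[
p(q)=Rn_r+(l_B\sin\beta+l_J\sin\gamma)n_v,\qquad R=l_B\cos\beta+l_J\cos\gamma .
\]
Its partial derivatives are
\[
J_1=Rn_t,\quad J_2=l_B(-\sin\beta\,n_r+\cos\beta\,n_v),\quad J_3=l_J(-\sin\gamma\,n_r+\cos\gamma\,n_v).
\]
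Put $r=x-p(q)$. The cable and the stops impose
\begin{equation}\label{eq:con}
|r|\le d,\qquad d\ge d^-,\qquad \beta^-\le\beta\le\beta^+,\qquad\gamma^-\le\gamma\le\gamma^+,
\end{equation}
where $d^->0$ and $\beta^\pm,\gamma^\pm\in(-\pi/2,\pi/2)$. In particular, $R$ is bounded away from zero.

The kinetic and potential energies are
\[
K=\tfrac12\dot q^TM(q)\dot q+\tfrac12m_w\dot d^2+\tfrac12m|\dot x|^2,\qquad U=U_0(q)+mg\,x\cdot n_v,
\]
where $U_0=gl_B(\tfrac12m_B+m_J)\sin\beta+\tfrac12gl_Jm_J\sin\gamma$. With the moments of inertia $I_{tot},I_B,I_J>0$, the nonzero entries of the positive definite matrix $M$ are
\begin{gather*}
M_{11}=I_{tot}+\tfrac14m_Bl_B^2\cos^2\beta+m_J(l_B\cos\beta+\tfrac12l_J\cos\gamma)^2,\quad M_{22}=I_B+(\tfrac14m_B+m_J)l_B^2,\\
M_{33}=I_J+\tfrac14m_Jl_J^2,\qquad M_{23}=M_{32}=\tfrac12m_Jl_Bl_J\cos(\beta-\gamma).
\end{gather*}
Let $u\in\mathbb R^4$ be the input, $T$ the tension and $N_i$ the reactions of the stops. Writing $n=r/d$, and using a prime as well as a dot for time derivatives, the equations of motion are
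\begin{align}
(M\dot q)_i'-\tfrac12\dot q^T(\partial_iM)\dot q+\partial_iU_0&=u_i+(J_i\cdot n)\,T+N_i,\qquad i=1,2,3,\label{eq:arm}\\
m_w\ddot d&=u_4+T+N_4,\label{eq:win}\\
m\ddot x&=-mg\,n_v-n\,T.\label{eq:pay}
\end{align}

\begin{definition}
A \emph{motion} is a locally Lipschitz pair $(a,x)$ on $[0,\infty)$ that satisfies \eqref{eq:con} and the following conditions. Velocities are understood as right derivatives.
\begin{enumerate}
\item The functions $\dot q$, $\dot x$ and $m_w\dot d$ are right-continuous and locally of bounded variation. If $m_w=0$, then $d=\max\{|r|,d^-\}$; that is, a massless winch takes in slack at once.
\item Equations \eqref{eq:arm}--\eqref{eq:pay} hold as identities between locally finite measures on $(0,\infty)$. The measure $T$ is nonnegative and is carried by the times when $|r|=d$. The measure $N_i$ is carried by the times when $a_i$ is at a stop, and is nonnegative at a lower stop and nonpositive at an upper one. Thus $N_1=0$ and $N_4\ge0$.
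\item For all $0\le s\le t$,
\begin{equation}\label{eq:en}
(K+U)(t)-(K+U)(s)\le\int_s^tu\cdot\dot a .
\end{equation}
\end{enumerate}
\end{definition}

Elastic, inelastic, simultaneous and accumulating impacts are all allowed, and motions need not be unique. If $m_w=0$ and no stop is touched, then $T=-u_4$, and the substitution
\[
r=d(\sin\theta_2\,n_r+\sin\theta_1\cos\theta_2\,n_t-\cos\theta_1\cos\theta_2\,n_v)
\]
turns $K-U$ into the Lagrangian of \citet{AG}. Hence every solution of their model that avoids the stops, and in which the cable does not push, is a motion.

Below, $c$ and $C$ denote positive constants that may change from line to line. Two properties of the model will be used.

\medskip\noindent\textbf{Property 1.} $c(|\dot a|^2+|\dot x|^2)\le K\le C(|\dot a|^2+|\dot x|^2)$. For $m_w=0$ this follows from $|\dot d|\le|\dot r|$.

\medskip\noindent\textbf{Property 2.} Define $\kappa=(1,\cos\beta,\cos\gamma,1)$, the \emph{static loads}
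\[
w=\bigl(0,\ gl_B(m+\tfrac12m_B+m_J),\ gl_J(m+\tfrac12m_J),\ -mg\bigr),
\]
the slackness $\sigma=d^2-|r|^2\ge0$, and the height $\zeta=d+r\cdot n_v\ge0$ of the payload above its hanging position. Direct substitution gives $\partial_iU_0+mgJ_i\cdot n_v=\kappa_iw_i$ for $i\le3$, and
\begin{equation}\label{eq:zeta}
U=w_2\sin\beta+w_3\sin\gamma+w_4d+mg\zeta,\qquad 2d\zeta=\sigma+|r+d\,n_v|^2 .
\end{equation}

\section{Control objective}

Fix a target $a_d=(\alpha_d,\beta_d,\gamma_d,d_d)$ strictly inside the range allowed by the stops, and let $e=a_d-a$. We call the target \emph{horizontal} if $\beta_d=\gamma_d=0$. In a fixed system of units, the objective is to drive to zero the squared error
\[
X=|e|^2+|\dot a|^2+|\dot x|^2+\zeta .
\]
By \eqref{eq:zeta}, the last term measures both slack and swing. For a taut cable it equals $d(1-\cos\theta_1\cos\theta_2)$. Only $a$ and $\dot a$ are measured.

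The analysis rests on two assumptions, neither of which concerns the trajectory.

\begin{assumption}\label{as:1}
Compact intervals $Z_i\ni w_i$ are known, with $Z_1=\{0\}$. Their lengths $|Z_i|$ may be zero.
\end{assumption}

\begin{assumption}\label{as:2}
For $i=2,3,4$, the proportional gain $k_{pi}$ is such that $|Z_i|/k_{pi}$ is smaller than the distance from $a_{d,i}$ to the nearest stop of $a_i$.
\end{assumption}

Assumption \ref{as:2} ensures that a wrong load estimate does not leave the crane resting on a stop. When the loads are known, it holds for all positive gains.

\section{Control design and stability analysis}

For a closed interval $S$, let $\sat_S$ be the nearest-point projection onto $S$. Choose gains $k_{pi},k_{di}>0$, damping limits $b_i\in(0,\infty]$, and closed intervals $S_i$, bounded or not, that contain $Z_i$ in their interior. Choose also $\varrho>\varrho_0:=(\sum_i|Z_i|^2/k_{pi}^2)^{1/2}$, and put $\chi(e)=\sat_{[0,1]}(2-|e|/\varrho)$. For $i=1,\dots,4$, the control law is
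\begin{align}
u_i&=\kappa_i\sat_{S_i}(y_i)-\sat_{[-b_i,b_i]}(k_{di}\dot a_i),\qquad y_i=\hat w_i+k_{pi}e_i/\kappa_i,\label{eq:u}\\
\dw_i&=\eps\,\chi(e)\bigl(\sat_{Z_i}(y_i)-\hat w_i\bigr),\qquad \hat w_i(0)\in Z_i.\label{eq:ad}
\end{align}
The estimate $\hat w$ remains in $Z=\prod_iZ_i$, and we write $\tw=\hat w-w$. The factor $\chi$ suspends the adaptation far from the target.

The input $u_i$ always lies in $\kappa_iS_i+[-b_i,b_i]$. It can therefore be kept arbitrarily close to the range $\kappa_iZ_i$ of efforts that may be needed just to hold the crane still. At the other extreme, the choice $Z_i=\{w_i\}$, $S_i=\mathbb R$, $b_i=\infty$ gives exactly the law of \citet{AG}.

\subsection{Lyapunov function and main result}

We first find where the crane would come to rest if $\hat w$ were frozen. For $|\beta|<\pi/2$,
\[
\frac{\partial}{\partial\beta}\,\frac{\beta_d-\beta}{\cos\beta}=\frac{(\beta_d-\beta)\sin\beta-\cos\beta}{\cos^2\beta}<0,
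\]
because $(\beta_d-\beta)\sin\beta\le(\frac\pi2-|\beta|)\sin|\beta|<\cos\beta$. The same holds for $\gamma$. Thus $y_i$ decreases from $+\infty$ to $-\infty$ as $a_i$ runs over $(-\pi/2,\pi/2)$ for $i=2,3$, or over $\mathbb R$ for $i=1,4$. Between the stops, $-C\le\partial y_i/\partial a_i\le-c$.

The equation $y_i=w_i$ therefore has a unique solution $a_i^*$, and
\begin{equation}\label{eq:star}
|a_i^*-a_{d,i}|\le|\tw_i|/k_{pi},\qquad |a^*-a_d|\le\varrho_0 .
\end{equation}
By Assumption \ref{as:2}, there is $\mu>0$ such that $a^*_i$ is at least $2\mu$ from the stops for all $\hat w\in Z$. Moreover, $a^*$ is Lipschitz in $\hat w$. Put
\[
\Delta=a-a^*,\qquad F_i=\kappa_i\bigl(\sat_{S_i}(y_i)-w_i\bigr).
\]
Since $Z_i$ lies in the interior of $S_i$, the force $F_i$ has the sign of $-\Delta_i$ and satisfies
\begin{equation}\label{eq:F}
c\min\{1,|\Delta_i|\}\le|F_i|\le C|\Delta_i| .
\end{equation}
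In particular, there is $F_0>0$ such that
\begin{equation}\label{eq:push}
F_i\ge F_0\ \text{ within $\mu$ of a lower stop},\qquad F_i\le-F_0\ \text{ within $\mu$ of an upper stop}.
\end{equation}

Regarding $F_i$ as a function of $(a_i,\hat w_i)$, define
\[
V=K+mg\zeta+P,\qquad P=-\sum_{i=1}^4\int_{a_i^*}^{a_i}F_i(s,\hat w_i)\,\mathrm ds .
\]
By \eqref{eq:F}, $c\sum_i\min\{\Delta_i^2,|\Delta_i|\}\le P\le C|\Delta|^2$. Hence a bound on $V$ bounds all positions and velocities. The function $P$ is $C^1$, with $\partial P/\partial a_i=-F_i$ and
\[
\Bigl|\frac{\partial P}{\partial\hat w_i}\Bigr|=\Bigl|\int_{a_i^*}^{a_i}\kappa_i\mathbf 1_{\{y_i\in S_i\}}\,\mathrm ds\Bigr|\le|\Delta_i| .
\]
Substituting \eqref{eq:zeta} and \eqref{eq:u} into \eqref{eq:en}, we obtain for $s\le t$
\begin{equation}\label{eq:V}
V(t)-V(s)\le\int_s^t\bigl(-D+|\Delta||\dw|\bigr),\qquad D=\sum_i\dot a_i\sat_{[-b_i,b_i]}(k_{di}\dot a_i).
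\end{equation}
The dissipation satisfies $D\ge c\sum_i\min\{\dot a_i^2,|\dot a_i|\}$.

Finally, let $W=V+|\tw|^2$ and $X_c=X+|\tw|^2$. By Property 1 and \eqref{eq:star}, $W\le CX_c$ everywhere, and $X_c\le CW$ on each set $\{V\le E\}$, with a constant depending on $E$.

\begin{theorem}\label{th:main}
Consider the crane \eqref{eq:con}--\eqref{eq:en} with the control law \eqref{eq:u}--\eqref{eq:ad}, under Assumptions \ref{as:1} and \ref{as:2}. There exist $\eps^*,\lambda>0$ with the following property. For each $X_0>0$ there is $C$ such that, for $0<\eps\le\eps^*$, every motion with $X_c(0)\le X_0$ satisfies, for all $t\ge0$,
\begin{align}
X_c(t)&\le\frac{C\,X_c(0)}{1+\eps tX_c(0)},\label{eq:alg}\\
X_c(t)&\le C\,X_c(0)\exp(-\lambda\eps t)\qquad\text{if the target is not horizontal.}\label{eq:exp}
\end{align}
In particular, the target with $\hat w=w$ is globally asymptotically stable.
\end{theorem}

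The constants depend on the target, the stops and the remaining design parameters. They depend on the masses, inertias and lengths only through positive upper and lower bounds, the case $m_w=0$ being treated as a separate family. One value of $\eps$ therefore serves all cranes within known bounds that satisfy Assumption \ref{as:1}. If $Z=\{w\}$, then $\eps$ has no effect on the law. By Proposition \ref{pr:ex}, motions exist from every initial state if $m_w>0$, and also if $m_w=0$ and the limits on $u_4$ keep it nonpositive.

The proof uses two lemmas. The first shows that the energy of the whole crane can be read from the activity of its actuators.

\begin{lemma}\label{lem:obs}
For each $E>0$ there are $L,C>0$, independent of $\eps$, with the following property. Suppose that a closed-loop motion has $V\le E$ on $I=[t_0,t_0+L]$, and let $\eta^2=\int_I(D+|\dw|^2)$. Then
\begin{enumerate}
\item[(i)] $\sup_I|\Delta|\le C\eta$;
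\item[(ii)] $\inf_IV\le C\eta$;
\item[(iii)] $\inf_IV\le C(\eta^2+|\tw(t_0)|^2)$ if the target is not horizontal.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift time so that $t_0=0$, and let a bar denote the value at $t=0$. Positions and velocities are bounded on $I$ in terms of $E$ alone. We choose $L$ first and then a small $\eta_0\le1$. The claims are trivial for $\eta\ge\eta_0$, so assume $\eta<\eta_0$.

Write $O(\eta)$ for a quantity bounded by $C\eta$ uniformly on $I$, and $O_2(\eta)$ for a function whose $L^2(I)$ norm is at most $C\eta$. Here $C$ may depend on $E$ and $L$. Since $\dot a$ is bounded, $D\ge c|\dot a|^2$. Hence $\dot a$ and $\dw$ are $O_2(\eta)$, the quantities $a,\hat w,\Delta,F$ differ from their initial values by $O(\eta)$, and
\begin{equation}\label{eq:ubar}
u_i=\kappa_iw_i+\bar F_i+O_2(\eta).
\end{equation}

\emph{Step 1: the tension is nearly constant.} Integrate the vertical component of \eqref{eq:pay}, and then \eqref{eq:win}, over $(0,L]$. Since $|n|\le1$ and $N_4\ge0$,
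\[
mgL-C_0\le T((0,L])\le(mg-\bar F_4)L+C_0+O(\eta),
\]
where $C_0$ bounds the changes of momentum and does not depend on $L$. Fix $L$ such that $2C_0/L\le\frac14\min\{F_0,mg\}$. For small $\eta_0$ we get $\bar F_4\le\frac12\min\{F_0,mg\}$.

By \eqref{eq:push}, $\bar d>d^-+\mu$, so $N_4=0$ on $I$ if $\eta_0$ is small. The constant $\bar T:=mg-\bar F_4$ lies in $[mg/2,C]$, and \eqref{eq:win} becomes
\begin{equation}\label{eq:T}
T=\bar T+f',\qquad f(t)=m_w\dot d(t)-\int_0^t(u_4+\bar T)=O_2(\eta).
\end{equation}
The function $f$ has bounded variation.

\emph{Step 2: the payload is nearly a linear oscillator.} The vector $n$ has a bounded derivative and equals $(x-\bar p)/\bar d+O(\eta)$. By \eqref{eq:T}, $nT=\bar Tn+(nf)'-\dot nf$. Put
\[
\Omega=\sqrt{\bar T/(m\bar d)},\qquad h=g/\Omega^2,\qquad z=x-\bar p+hn_v,\qquad v=\dot x+nf/m .
\]
Then $\Omega$ lies in a fixed compact subset of $(0,\infty)$, and \eqref{eq:pay} reads
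\[
\dot z=v+O_2(\eta),\qquad\dot v=-\Omega^2z+O_2(\eta).
\]
By variation of constants there are $A,B\in\mathbb R^3$ such that $\xi=A\cos\Omega t+B\sin\Omega t$ satisfies
\begin{equation}\label{eq:osc}
r=\xi-hn_v+O(\eta),\qquad\dot x=\dot\xi+O_2(\eta).
\end{equation}
In particular, $\xi$ is bounded on $I$. The subscripts $r,t,v$ on $A$ and $B$ will denote components along $\bar n_r,\bar n_t,n_v$.

Let $\psi(t)=\sin(\pi t/L)$, and let $\phi$ be a linear combination of $1$, $\cos\Omega t$, $\sin\Omega t$, $\cos2\Omega t$ and $\sin2\Omega t$. These five functions are linearly independent on $I$. By compactness, both $\int_I\psi|\phi|$ and $(\int_I\psi\phi^2)^{1/2}$ are equivalent to the Euclidean norm of the coefficients of $\phi$, uniformly in $\Omega$.

\emph{Step 3: the cable is nearly taut.} The measure $T$ is carried by $\{\sigma=0\}$. Testing \eqref{eq:T} with the Lipschitz function $\psi\sigma$, which vanishes at both ends of $I$, gives
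\begin{equation}\label{eq:slack}
\bar T\int_I\psi\sigma=\int_I(\psi\sigma)'f\le C\eta\,\bigl(\|\sigma\|_{L^2(I)}+\|\dot\sigma\|_{L^2(I)}\bigr).
\end{equation}
Thus $\int_I\psi\sigma=O(\eta)$. By \eqref{eq:osc}, $\sigma=\sigma_0+O(\eta)$, where $\sigma_0=\bar d^2-|\xi-hn_v|^2$, that is,
\begin{align*}
\sigma_0={}&\bar d^2-h^2-\tfrac12(|A|^2+|B|^2)+2h(A_v\cos\Omega t+B_v\sin\Omega t)\\
&-\tfrac12(|A|^2-|B|^2)\cos2\Omega t-(A\cdot B)\sin2\Omega t .
\end{align*}
Since $\sigma\ge0$, we have $\int_I\psi|\sigma_0|=O(\eta)$. All five coefficients are therefore small:
\begin{equation}\label{eq:coef}
A_v,\quad B_v,\quad|A|^2-|B|^2,\quad A\cdot B,\quad\bar d^2-h^2-\tfrac12(|A|^2+|B|^2)\quad\text{are }O(\eta).
\end{equation}

\emph{Step 4: the arm detects the remaining swing.} By \eqref{eq:pay} and \eqref{eq:osc},
\[
nT=-mg\,n_v+m\Omega^2\xi+(O_2(\eta))'.
\]
Insert this and \eqref{eq:ubar} into \eqref{eq:arm}. The terms $M\dot q$ and $\dot q^T(\partial_iM)\dot q$ are $O_2(\eta)$, while $\dot J_i$ is bounded and $J_i=\bar J_i+O(\eta)$. The gravity terms cancel by Property 2, which leaves
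\begin{equation}\label{eq:bal}
\phi_i+N_i=(O_2(\eta))'+O_2(\eta),\qquad\phi_i:=\bar F_i+m\Omega^2\bar J_i\cdot\xi,\qquad i=1,2,3.
\end{equation}
If $N_i=0$ on $I$, testing with $\psi\phi_i$ bounds $\int_I\psi\phi_i^2$ by $C\eta$ times the norm of the coefficients of $\phi_i$. In that case
\begin{equation}\label{eq:joint}
\bar F_i,\quad\bar J_i\cdot A,\quad\bar J_i\cdot B\quad\text{are }O(\eta).
\end{equation}

The slew joint has no stop, so \eqref{eq:joint} holds for $i=1$ and gives $A_t,B_t=O(\eta)$. Then \eqref{eq:coef} shows that $A_r^2-B_r^2$ and $A_rB_r$ are $O(\eta)$. As $(A_r^2+B_r^2)^2=(A_r^2-B_r^2)^2+4A_r^2B_r^2$, the first of the following estimates holds, and the last entry of \eqref{eq:coef} gives the other two:
\begin{equation}\label{eq:amp}
|A|^2+|B|^2=O(\eta),\qquad h=\bar d+O(\eta),\qquad\bar F_4=\bar T(h-\bar d)/\bar d=O(\eta).
\end{equation}

Suppose now that $\bar a_i$, with $i=2$ or $3$, is within $\mu$ of its lower stop. For small $\eta_0$ the upper stop is not reached on $I$, so $N_i\ge0$. Testing \eqref{eq:bal} with $\psi$ and using \eqref{eq:push} and \eqref{eq:amp} gives $F_0\le C\sqrt\eta$, which is false for small $\eta_0$. The upper stop is excluded in the same way. Thus $N_2=N_3=0$ on $I$, and \eqref{eq:joint} holds for $i=1,2,3$. Hence $\bar F=O(\eta)$, and \eqref{eq:F} proves (i).

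\emph{Step 5: the energy.} By (i), $P=O(\eta^2)$. By \eqref{eq:osc}, \eqref{eq:coef} and \eqref{eq:amp}, we have $\int_IK=O(\eta)$ and $\zeta=\bar d-h+\xi\cdot n_v+O(\eta)=O(\eta)$. This proves (ii).

For (iii), suppose that $\beta_d\ne0$; the case $\gamma_d\ne0$ is identical. The claim is trivial if $|\tw(0)|\ge k_{p2}|\beta_d|/4$. Otherwise, (i) and \eqref{eq:star} give $|\bar\beta|\ge|\beta_d|/2$ for small $\eta_0$. Then \eqref{eq:joint} for $i=2$, together with $A_v,B_v=O(\eta)$, yields $A_r,B_r=O(\eta)$.

It follows that $\dot x=O_2(\eta)$ and $r+d\,n_v=O(\eta)$. Consequently $\sigma=O(\eta)$ and $\dot\sigma=O_2(\eta)$. A second use of \eqref{eq:slack} gives $\int_I\psi\sigma=O(\eta^2)$, and \eqref{eq:zeta} gives $\int_I\psi\zeta=O(\eta^2)$. Hence $\int_I\psi V=O(\eta^2)$, which proves (iii).
\end{proof}

The second lemma brings every motion into one fixed energy range. This is what makes $\eps^*$ independent of the initial state.

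\begin{lemma}\label{lem:bd}
There are $E_0>0$ and $\eps_1\in(0,1]$ such that, for $\eps\le\eps_1$, every closed-loop motion satisfies $V(t)\le\max\{V(0),E_0\}+1$ for all $t\ge0$. Moreover, for each $E$ there is a time $t_E$, independent of $\eps$, such that $V(0)\le E$ implies $V(t)\le E_0+1$ for $t\ge t_E$.
\end{lemma}

\begin{proof}
Since $\chi=0$ for $|e|\ge2\varrho$, we have $|\Delta||\dw|\le3\varrho\,\eps\operatorname{diam}Z$. Choose $\eps_1$ so that this is at most $\frac12$. We claim that, for a suitable $E_0$,
\begin{equation}\label{eq:claim}
|e(s)|\le2\varrho\quad\Longrightarrow\quad V(s+1)\le\max\{E_0,\,V(s)-\tfrac12\}.
\end{equation}
If $\int_s^{s+1}D\ge1$, this follows from \eqref{eq:V}. Otherwise $\int_s^{s+1}|\dot a|\le C$. Here and in the rest of the proof of \eqref{eq:claim}, $C$ does not depend on $V(s)$. On $[s,s+1]$, the vector $a$ is then bounded, $x$ is bounded because $|r|\le d$, and $\int|u_4|\le C$.

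Pick $s'\in[s,s+\frac14]$ and $s''\in[s+\frac34,s+1]$ at which $|\dot a|\le C$. Integrating \eqref{eq:win} and using $N_4\ge0$ gives $T((s',s''])\le C$. By \eqref{eq:pay}, the variation of $\dot x$ on $[s',s'']$ is at most $C$. The mean of $\dot x$ over this interval is bounded, because $x$ is. Hence $|\dot x(s'')|\le C$ and $V(s'')\le C$. By \eqref{eq:V}, $V(s+1)\le C+\frac12=:E_0$, which proves \eqref{eq:claim}.

Let $V(0)\le E$ and $t_0=0$. Given $t_j$ with $V(t_j)\le\max\{E,E_0\}$, let $s_j$ be the first time $t\ge t_j$ with $|e(t)|\le2\varrho$. On $[t_j,s_j)$ the estimate is frozen, $V$ is nonincreasing, and $|\Delta|>\varrho$. By Lemma \ref{lem:obs}(i) at the level $\max\{E,E_0\}$, the function $V$ drops by a fixed positive amount on each subinterval of length $L$. Thus $s_j-t_j$ is bounded in terms of $E$.

Put $t_{j+1}=s_j+1$. Then $V(t_{j+1})\le\max\{E_0,V(t_j)-\frac12\}$ by \eqref{eq:claim}, and $V\le V(t_j)+\frac12$ on $[t_j,t_{j+1}]$. Both statements follow by induction, since $V(t_j)\le E_0$ for all $j\ge2E$.
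\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\eps\le\eps_1$, and take $L$ from Lemma \ref{lem:obs} at the level $E_0+1$. Consider an interval $I=[t_0,t_0+L]$ on which $V\le E_0+1$, and put
\[
Q=\int_I(D+\eps|\tw|^2).
\]
Until the last paragraph, the constants depend neither on $\eps$ nor on $X_0$.

Since $w\in Z$, the law \eqref{eq:ad} reads $\dw=\eps\chi(-\tw+\delta)$ with $|\delta|\le|y-w|\le C|\Delta|$. Also $(1-\chi)|\tw|^2\le C|\Delta|^2$, because $\tw$ is bounded and $\chi=1$ when $|\Delta|\le\varrho-\varrho_0$. Young's inequality gives
\[
2\tw\cdot\dw+|\Delta||\dw|\le-\eps|\tw|^2+C\eps|\Delta|^2 .
\]
By \eqref{eq:V} and Lemma \ref{lem:obs}(i), for $s\le t$ in $I$,
\[
W(t)-W(s)\le-\int_s^t(D+\eps|\tw|^2)+C_1\eps\eta^2,\qquad
\eta^2\le\int_ID+C\eps^2\int_I|\tw|^2+C\eps^2\eta^2 .
\]
Choose $\eps^*\le\min\{\eps_1,1/(4C_1)\}$ so small that the second inequality implies $\eta^2\le2Q$. For $\eps\le\eps^*$ we obtain
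\begin{equation}\label{eq:dec}
W(t_0+L)\le W(t_0)-\tfrac12Q,\qquad W(t)\le W(s)+\tfrac12Q\quad(s\le t\text{ in }I).
\end{equation}
In particular, $\sup_IW\le2W(t_0)$. Moreover, $\sup_I|\tw|^2\le C(\int_I|\tw|^2+\eta^2)\le CQ/\eps$, so that
\begin{equation}\label{eq:end}
W(t_0+L)\le\inf_IV+CQ/\eps .
\end{equation}

Suppose that $V\le E_0+1$ on $[\tau,\infty)$, and let $W_j=W(\tau+jL)$. For a non-horizontal target, Lemma \ref{lem:obs}(iii) and \eqref{eq:end} give $W_{j+1}\le CQ/\eps$ on the corresponding interval. By \eqref{eq:dec},
\[
(1+c\eps)W_{j+1}\le W_j .
\]
For any target, Lemma \ref{lem:obs}(ii) gives $W_{j+1}\le C\sqrt Q+CQ/\eps$. As $W$ is bounded, this implies $W_{j+1}^2\le CQ/\eps$. Hence $W_{j+1}+c\eps W_{j+1}^2\le W_j$, and so $1/W_{j+1}\ge1/W_j+c\eps$ unless $W_{j+1}=0$. Iterating these inequalities, we find for $t\ge0$
\[
W(\tau+t)\le CW(\tau)\exp(-\lambda\eps t)\qquad\text{and}\qquad W(\tau+t)\le\frac{CW(\tau)}{1+\eps tW(\tau)},
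\]
respectively.

If $V(0)\le E_0$, Lemma \ref{lem:bd} allows $\tau=0$, and the equivalence of $W$ and $X_c$ gives \eqref{eq:alg} and \eqref{eq:exp}. Otherwise $X_c(0)\ge c$. In this case Lemma \ref{lem:bd} bounds both $\tau$ and $\sup_tX_c(t)$ in terms of $X_0$, and the same estimates hold with a larger $C$.
\end{proof}

\subsection{The horizontal target}

When boom and jib are horizontal, the tip cannot move radially to first order. The next result shows that the distinction made in Theorem \ref{th:main} is unavoidable.

\begin{theorem}\label{th:hor}
Let $\beta_d=\gamma_d=0$.
\begin{enumerate}
\item[(a)] There are no constants $C,\lambda>0$ such that, from every state close enough to the target, some input produces a motion with $X(t)\le CX(0)\exp(-\lambda t)$ for all $t\ge0$.
\item[(b)] If $m_w=0$ and $Z=\{w\}$, then under \eqref{eq:u} there are $c>0$ and motions with arbitrarily small $X(0)>0$ such that $X(t)\ge cX(0)/(1+tX(0))$ for all $t\ge0$.
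\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar n_r,\bar n_t,n_v$ be the frame at $\alpha=\alpha_d$. Let $x_r,x_t,x_v$ be the components, in this frame, of the displacement of the payload from its target position.

(a) Suppose that such constants exist. Start at the target position with $\dot a=0$ and $\dot x=\rho\,\bar n_r$, so that $X(0)=\rho^2$ and $X(t)=O(\rho^2)$ for all $t$. Since $p\cdot\bar n_r=l_B+l_J+O(|e|^2)$, the function $\omega=(r\cdot\bar n_r)/(r\cdot n_v)$ satisfies
\[
\omega=-x_r/d_d+O(\rho^2),\qquad\dot\omega=O(\rho).
\]
Eliminating $T$ from \eqref{eq:pay} gives $\ddot x_r=\omega(g+\ddot x_v)$. With $v=\dot x_r-\omega\dot x_v$, we obtain
\[
\dot x_r=v+O(\rho^2),\qquad\dot v=g\omega-\dot\omega\dot x_v=-(g/d_d)x_r+O(\rho^2).
\]
Thus $(v^2+gx_r^2/d_d)^{1/2}\ge\rho-C\rho^2t$. The left side is at most $C\sqrt{X(t)}$, which is below $\rho/2$ at a time $t$ independent of $\rho$. Letting $\rho\to0$ gives a contradiction.

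(b) Near the target the saturations are inactive, and \eqref{eq:arm}--\eqref{eq:pay} with $d=|r|$, $T=-u_4$ and $N=0$ form a smooth system with $\dot V=-D$. Solutions with small $V(0)$ therefore stay near the target, have $T>0$, and are motions.

In the linearisation, $\ddot x_r=-(g/d_d)x_r$ decouples from the remaining equations, which are
\[
m\ddot x_t=-T_t,\qquad m\ddot x_v=T_v,\qquad (M\ddot{\tilde q})_i+k_{di}\dot{\tilde q}_i+k_{pi}\tilde q_i=(RT_t,\,-l_BT_v,\,-l_JT_v)_i .
\]
Here $M$ and $R$ are evaluated at the target, $\tilde q=(\alpha-\alpha_d,\beta,\gamma)$, and
\[
T_t=\frac{mg}{d_d}(x_t-R\tilde q_1),\qquad T_v=k_{p4}\tilde d+k_{d4}\dot{\tilde d},\qquad\tilde d=l_B\beta+l_J\gamma-x_v .
\]
This subsystem has a positive definite quadratic energy, which is dissipated through $\dot{\tilde q}$ and $\dot{\tilde d}$. Suppose that these vanish identically. Then $x_v$ is constant, so $T_v=0$ and $\tilde d=0$. The slew equation makes $T_t$, and hence $x_t$, constant. Thus $T_t=0$, and then $\tilde q=0$ and $x_t=x_v=0$. By LaSalle's principle the subsystem matrix $\mathcal A$ is Hurwitz.

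Let $Y$ collect $\tilde q,x_t,x_v$ and their derivatives. Along the nonlinear system, $\dot Y=\mathcal AY+O(V)$ and $D\le C(|Y|^2+V^2)$. A large multiple $G(Y)$ of a quadratic Lyapunov function for $\mathcal A$ therefore satisfies
\[
\dot G+D\le-cG+CV^2 .
\]
Start with $Y=0$ and small $V(0)>0$. At any time when $V=2G>0$ we have $(V-2G)'\ge cV-2CV^2>0$. Hence $V\ge2G$ for all $t$. Consequently
\[
(V-G)'\ge-CV^2\ge-4C(V-G)^2,
\]
and $V(t)\ge V(0)/(1+4CV(0)t)$. Since $V$ and $X$ are equivalent near the target, (b) follows.
\end{proof}

These results also settle the rate in the original setting.

\begin{corollary}
Consider the model and the control law of \citet{AG}, with any positive gains and any target with $|\beta_d|,|\gamma_d|<\pi/2$ and $d_d>0$. The target is locally exponentially stable if and only if it is not horizontal. A horizontal target is asymptotically stable, nearby solutions approach it as $O(t^{-1/2})$, and this order is attained.
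\end{corollary}

\begin{proof}
Take $m_w=0$, $Z=\{w\}$, $S_i=\mathbb R$, $b_i=\infty$, and any stops around the target. Since $\dot V=-D$, solutions that start near the target avoid the stops and have $u_4<0$. They are therefore motions. For them, $X$ is equivalent to the squared distance from the target state, so Theorems \ref{th:main} and \ref{th:hor} apply.
\end{proof}

\section{Design example}

Consider the crane used in \citet{AG}, for which $m_B=300$ kg, $m_J=250$ kg, $l_B=2$ m and $l_J=2.3$ m. Keep the proportional gains $(10^3,10^4,10^4,10^3)$ of that paper, and suppose that the payload mass is only known to lie between $50$ and $100$ kg. Without adaptation, a mass error of $50$ kg shifts the rest length of the cable by $50g/k_{p4}\approx0.49$ m.

In SI units, Assumption \ref{as:1} holds with
\[
Z_2=[8829,\,9810],\qquad Z_3=[3948,\,5077],\qquad Z_4=[-981,\,-490].
\]
Assumption \ref{as:2} holds whenever the target is at least $6^\circ$, $7^\circ$ and $0.5$ m from the stops of the boom, the jib and the winch, respectively. One may take $\varrho=1$.

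The choice $S_4=[-1050,-420]$ and $b_4=50$ keeps the pull of the winch between $370$ and $1100$ N. For a massless winch, the cable is then taut whenever $d>d^-$, so the rigid-cable hypothesis becomes a consequence of the design away from that stop. For sufficiently small $\eps$, Theorem \ref{th:main} gives exponential convergence without offset, from every initial state, to any such target that is not horizontal.

\section{Conclusion}

A saturated PD law with a slow load estimator regulates a knuckle boom crane from every initial state, through slack phases and impacts, without measuring the swing. It requires known load intervals and proportional gains that keep the resting crane off its stops. Convergence is exponential at every non-horizontal target. At a horizontal target it is at least algebraic, and exponential stabilisation is impossible there.

The threshold $\eps^*$ is proved to exist but has not been evaluated, and no simulations or experiments are reported. Usable numerical bounds on $\eps^*$, and the effects of friction and cable elasticity, remain to be studied.

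\appendix
\section{Existence of motions}

The argument follows the penalisation method of \citet{schatzman}.

\begin{proposition}\label{pr:ex}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $m_w>0$, or that $m_w=0$ and $\sup S_4+b_4\le0$. Then a closed-loop motion starts from every admissible position, every velocity and every $\hat w(0)\in Z$, possibly with an impact at $t=0$.
\end{proposition}

\begin{proof}
First let $m_w>0$. For large $\Lambda$, replace $T$ by $\Lambda(|r|-d)_+$, replace $n$ by $r/|r|$, and replace each stop by a one-sided spring of stiffness $\Lambda$. This gives a locally Lipschitz differential equation on a neighbourhood of the set \eqref{eq:con}, on which the bounds on $P$ remain valid.

Let $\Pi$ be the energy of the springs, including the cable. Then $(K+U+\Pi)'=u\cdot\dot a$, and hence $(V+\Pi)'\le|\Delta||\dw|\le C$. Since $\zeta\ge-(|r|-d)_+$, we have $mg\zeta+\frac12\Pi\ge-C/\Lambda$. On any fixed interval $[0,t_1]$, the positions, the velocities and $\Pi$ are therefore bounded uniformly in $\Lambda$, and the constraints are violated by $O(\Lambda^{-1/2})$. In particular, the solution exists on $[0,t_1]$ for large $\Lambda$.

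Integrating \eqref{eq:win} bounds $\int_0^{t_1}(T+N_4)$. For $i=2,3$ we have $e_iN_i\ge c|N_i|$, so multiplying \eqref{eq:arm} by $e_i$ and integrating by parts bounds $\int_0^{t_1}|N_i|$. The velocities thus have uniformly bounded variation. By the Arzel\`a--Ascoli and Helly theorems and a diagonal argument, there is a sequence $\Lambda\to\infty$ along which the positions and $\hat w$ converge locally uniformly, the velocities converge pointwise, and the reactions converge weakly as measures.

The limit satisfies \eqref{eq:con}--\eqref{eq:pay}, the control law, and the sign and support conditions. The integral $\int_0^{t_1}\Pi$ is at most the largest violation times the total reaction, so it tends to zero. Along a further subsequence, $\Pi\to0$ almost everywhere. Hence \eqref{eq:en} holds for almost all $s,t$, and for all $s,t$ once the velocities are taken right-continuous.

If $m_w=0$, penalise only the stops of $\beta$ and $\gamma$, and put $d=\varphi_\Lambda(|r|)$. Here $\varphi_\Lambda$ is smooth, equals $d^-$ on $[0,d^-]$, and has a derivative $\varphi'_\Lambda\in[0,1]$ that equals $1$ on $[d^-+1/\Lambda,\infty)$. Set $T=-\varphi'_\Lambda u_4$ and $N_4=-(1-\varphi'_\Lambda)u_4$. Both are nonnegative because $u_4\le0$. The energy identity is unchanged and $\zeta\ge-1/\Lambda$, so the same bounds hold. In the limit $d=\max\{|r|,d^-\}$. The derivatives $\dot d$ converge almost everywhere, because the derivative of $|r|$ vanishes almost everywhere on $\{|r|=d^-\}$. The passage to the limit is then as before.
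\end{proof}

\end{document}
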